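\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{The Faulty GPS Problem: A Short Proof of the Optimal Trust Rule for Bridges and Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A memoryless searcher looks for the home node $H$ of a finite network. Each branch node carries a permanent pointer which, independently of the others, is correct with probability $p$ and otherwise shows a random wrong arc. The searcher obeys it with a chosen trust probability and otherwise takes another arc at random. Alpern (2021) found the trust that minimizes expected travel time on a star, across a bridge into $H$, and on a tree when trust may depend on degree. At a node of degree $n$ it can be written as $\sqrt p\,/\bigl(\sqrt p+\sqrt{(n-1)(1-p)}\bigr)$. We prove this by counting wrong turns at a single node. The optimality proof needs no hitting-time equations, no calculus and no recursion over the tree. It applies, from any start, at every branch node that is separated from $H$ by one of its own arcs.
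\end{abstract}

\section{Introduction}

Suppose that a Satnav gives the right direction at a junction with probability $p$, and that any mistake is repeated whenever the driver returns there. Complete obedience can then trap her for ever, so she obeys only with some probability $q$. The Faulty GPS Problem of Alpern (2021, 2023) asks for the $q$ that brings her home soonest on average. His main result is that at a node of degree $n$ the answer is
\begin{equation}
\bar q_n=\frac{\sqrt p}{\sqrt p+\sqrt{(n-1)(1-p)}}, \label{qbar}
\end{equation}
whatever the arc lengths, in three settings: starting at the center of a star (his Theorem 2), starting at a node joined to home by a bridge (Theorem 3), and on a tree where trust may depend on degree (Theorem 5). Our references to his statements and proofs are to the 2021 version.

This paper gives a simpler proof of all three. Section 2 recalls the model and Section 3 shows the idea on the smallest example. The proof is in Sections 4 (stars), 5 (bridges) and 6 (trees). Section 7, which is not needed for optimality, recovers the travel times on trees and lines. We do not treat Alpern's cycle examples or his two-player games.

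The original argument solves a first-step equation for each position of the pointer, averages the solutions, and passes to a quadratic first order condition, with a limit for one exceptional $p$. The equations are then reused at a bridge. Since that result concerns only the trip across the bridge, trees require an additivity lemma for cut nodes and a recursion from the leaves. Alpern and Broom (2026) describe the same route from stars to trees in their work on competitive search. We make two changes. First, we count how often \emph{one} wrong arc is taken before the right one. Given the pointer, the mean count is $1/w$, $w$ or $1$ for a single parameter $w$, and the best $w$ is found by completing a square. Second, we remove the wrong turns at one node from the \emph{whole} journey. What remains does not depend on the trust there. So each node of a tree can be optimized separately, in any order, without computing the travel time.

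The tools are standard, and several earlier ideas are close to ours. Treating a return trip behind a bridge like a ray of a star is Alpern's idea. Boczkowski, Feige, Korman and Rodeh (2021) bound the running time of a similar memoryless searcher on trees, and they use the independence of the pointer at a node from the pointers behind it. The mean ratio of backward to forward probabilities is a basic quantity for random walks in random environments, as in Solomon (1975). Finally, (\ref{qbar}) is an instance of the square root rule for search with replacement, for which see Press (2009) and Snider (2010). Our contribution is the shorter argument, together with the extension of the Bridge Theorem to arbitrary starts and to bridges that need not end at home.

\section{The Satnav Model}

Let $Q$ be a finite connected network with positive arc lengths and a home node $H$. Multiple arcs are allowed, but loops are not. A \emph{branch node} is a node other than $H$ of degree at least $2$. Before the journey, each branch node independently receives a pointer, which never changes. With probability $p$, the \emph{reliability}, it shows the correct arc, the one beginning a shortest path to $H$. Otherwise it shows a uniformly chosen wrong arc. Any convention may be used at a node with several correct arcs, provided the pointers remain independent. We assume $0<p<1$, and deal with $p=0,1$ at the end of Section 6.

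The searcher starts at a node $I$, moves at unit speed, turns back at leaves, and stops at $H$. Each branch node is assigned a \emph{trust} $q\in[0,1]$. On each visit she takes the indicated arc with probability $q$, and otherwise chooses uniformly among the other arcs. We write $T(I,H)$ for her expected travel time, averaged over her choices and the pointers. In the basic problem all nodes have the same trust. In the \emph{counting searcher} problem the trust may depend on the degree.

\section{An Example}

Take the line with nodes $0,1,2=H$ and unit arcs, and start at $1$. The mean number of wasted round trips to $0$ is $(1-q)/q$ if the pointer is correct and $q/(1-q)$ if it is not. So
\[
T(1,H)=1+2\left(p\,\frac{1-q}{q}+(1-p)\,\frac{q}{1-q}\right).
\]
The two terms in parentheses have a constant product, so their sum is least when they are equal. For $p=3/4$ this gives $q\simeq0.634$ and $T=1+\sqrt3$. We now show that higher degrees are no harder.

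\section{Star Networks}

For a node of degree $n\ge2$ with trust $q\in(0,1)$, put
\begin{equation}
r=\frac{1-p}{n-1},\qquad w=\frac{(n-1)q}{1-q},\qquad
M_n(q)=\frac pw+rw+(1-p-r). \label{M}
\end{equation}
Thus $r$ is the probability that the pointer shows a given wrong arc, and the indicated arc is $w$ times as likely to be taken as any other given arc.

\begin{lemma}\label{count}
At a node of degree $n$ with one correct arc $h$ and trust $q\in(0,1)$, set the pointer once and then draw arcs by the searcher's rule until $h$ appears. Each arc $e\ne h$ is drawn $M_n(q)$ times on average. The function $M_n$ has its unique minimum at $\bar q_n$.
\end{lemma}

\begin{proof}
Given the pointer, let $\pi_e$ and $\pi_h$ be the probabilities of drawing $e$ and $h$. Ignoring all other arcs, we see that the number of draws of $e$ before $h$ is geometric, with mean $\pi_e/\pi_h$. This ratio is $1/w$ if the pointer shows $h$ (probability $p$), $w$ if it shows $e$ (probability $r$), and $1$ otherwise. Its average is therefore $M_n(q)$. Now
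\[
M_n(q)=1-\bigl(\sqrt p-\sqrt r\bigr)^2+\bigl(\sqrt{p/w}-\sqrt{rw}\bigr)^2,
\]
which is least exactly when $w=\sqrt{p/r}$. This says that $q/(1-q)=\sqrt p\,/\sqrt{(n-1)(1-p)}$, or $q=\bar q_n$.
\end{proof}

\begin{theorem}[Stars]\label{star}
Let $Q$ be a star with center $I$ and $n\ge2$ rays. Suppose that one ray has length $c$ and ends at $H$, and that the others have total length $\alpha$. Then $T(I,H)=c+2\alpha M_n(q)$ for $0<q<1$, and $\bar q_n$ is the unique optimal trust.
\end{theorem}

\begin{proof}
Each use of a wrong ray costs twice its length, so Lemma \ref{count} gives the formula and its minimum. If $q$ is $0$ or $1$, some position of the pointer prevents the ray to $H$ from ever being taken, so $T=\infty$.
\end{proof}

These are Alpern's formulae in another form. Substituting for $r$ and $w$ in (\ref{M}), and rationalizing the denominator of (\ref{qbar}), we get
\[
M_n(q)=\frac{p-2q+q^2+nq-npq}{(n-1)q(1-q)},\qquad
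\bar q_n=\frac{p-\sqrt{(n-1)p(1-p)}}{1-n(1-p)}.
\]
The last expression is undefined at $p=(n-1)/n$, where (\ref{qbar}) simply gives $1/2$.

\section{Networks With Bridges}

Call a branch node $X$ a \emph{bridge node} if deleting one of its arcs, $h$, separates it from $H$. Then $h$ is the only correct arc at $X$. A \emph{detour} is a trip that leaves $X$ by an arc $e\ne h$ and lasts until the next return to $X$. No detour can reach $H$, and this is why bridges are easy to handle. Let $\beta_e$ be the expected duration of a detour starting along $e$. Expectations may be infinite, and we use the convention $0\cdot\infty=0$.

\begin{theorem}[Bridges]\label{bridge}
Let $X$ be a bridge node of degree $n$ with trust $q$. Fix any start $I$ and any trusts at the other branch nodes. There are $a,b\in[0,\infty]$, not depending on $q$, such that
\begin{equation}
T(I,H)=a+b\,M_n(q)\qquad\text{for }0<q<1. \label{affine}
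\end{equation}
The trust $\bar q_n$ minimizes $T(I,H)$ over $q\in[0,1]$. If $I=X$ and $h=XH$ has length $c$, then $a=c$ and $b=\sum_{e\ne h}\beta_e$, and the minimizer is unique when this sum is finite.
\end{theorem}

\begin{proof}
Let $0<q<1$ and condition on the vector $d$ of pointers at the nodes \emph{other than} $X$. Define the \emph{guided walk} to be the walk from $I$ which always takes $h$ at $X$ and follows the usual rule elsewhere. Let $a^d$ be its expected duration and $v^d$ its expected number of departures from $X$. Let $\beta_e^d$ be the expected duration of a detour along $e$. None of these involves $q$ or the pointer at $X$.

To produce the real walk, first generate the guided walk and, independently, the pointer at $X$. Before each departure from $X$, draw arcs as in Lemma \ref{count} until $h$ appears, and insert an independent detour along each wrong arc drawn. Every move now has the required probability, and no detour reaches $H$, so this is the searcher's walk. (If a detour never ends, her time and the total duration of the pieces are both infinite.) By Lemma \ref{count}, each departure brings on average $M_n(q)$ detours along each $e\ne h$. The guided walk, the draws and the detour durations are independent given $d$, so her expected time given $d$ is
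\[
a^d+v^d\,M_n(q)\sum_{e\ne h}\beta_e^d .
\]
Averaging over $d$ gives (\ref{affine}), which is minimized at $\bar q_n$ by Lemma \ref{count}.

The trusts $0$ and $1$ are no better. With either, some position of the pointer at $X$ forbids $h$, and reaching $X$ is independent of that pointer. So either $T=\infty$, or $X$ is almost surely never reached and $q$ is irrelevant.

Finally, if $I=X$ and $h=XH$, the guided walk is the single move $h$. Then $a^d=c$ and $v^d=1$, so $a=c$ and $b=\sum_e\beta_e>0$.
\end{proof}

The last case of the theorem is Alpern's Bridge Theorem.

\section{Tree Networks}

\begin{theorem}[Trees]\label{tree}
Let $Q$ be a finite tree. Using trust $\bar q_n$ at each branch node of degree $n$ minimizes $T(I,H)$, for every start $I$, over all assignments of trusts to nodes. In particular it solves the counting searcher problem. If all branch nodes have the same degree $n$, then $\bar q_n$ solves the basic problem.
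\end{theorem}

\begin{proof}
Every branch node of a tree is a bridge node. Take any assignment of trusts and change them, one node at a time, to the stated values. By Theorem \ref{bridge}, no change increases $T(I,H)$. The final assignment depends only on degree, and is constant if the degrees are equal.
\end{proof}

So the optimal trust is $\bar q_2$ on a line, $\bar q_3$ on a binary tree, and $\bar q_{k+1}$ on a $k$-ary tree.

The trust $\bar q_n$ remains optimal in Theorems \ref{star}--\ref{tree} when $p$ is $0$ or $1$, where it equals $p$. Indeed, $q=p$ then gives $\pi_h>0$ for every pointer that can occur, so the count in Lemma \ref{count} applies to this trust as well. It gives $0$ for $p=1$ and $1-r$ for $p=0$, below the respective values $1/w$ and $1-r+rw$ for $0<q<1$. The remaining trust $q=1-p$ forbids $h$.

\section{Time to Cross a Tree or a Line}

Counting detours also gives the travel times. For a node $j\ne H$ of a tree, let $s(j)$ be the next node toward $H$, and let $\lambda_j$ be the length of the arc between them. Write $j\preceq i$ if $i$ is on the path from $j$ to $H$, and $j\prec i$ if also $j\ne i$. Let $P$ be the set of nodes on the path from $I$ to $H$, excluding $H$. Let $M(k)$ be the value of $M_n(q)$ for the degree and trust of the branch node $k$.

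\begin{corollary}\label{time}
On a finite tree with all trusts in $(0,1)$,
\begin{equation}
T(I,H)=\sum_{i\in P}\Bigl(\lambda_i+2\sum_{j\prec i}\lambda_j\prod_{j\prec k\preceq i}M(k)\Bigr). \label{product}
\end{equation}
\end{corollary}

\begin{proof}
Let $u_j$ be the expected number of moves from $s(j)$ to $j$. The walk almost surely ends at $H$, so the expected number from $j$ to $s(j)$ is $u_j+\mathbf 1_P(j)$. Hence $T(I,H)=\sum_{j\ne H}\lambda_j(\mathbf 1_P(j)+2u_j)$.

If $s(j)=H$ then $u_j=0$. Otherwise apply the construction of Theorem \ref{bridge} at $X=s(j)$. The moves from $X$ to $s(X)$ are the departures of the guided walk, and each brings on average $M(X)$ detours through $j$. So $u_j=M(X)(\mathbf 1_P(X)+u_X)$. Repeating this along the path to $H$ gives
\[
u_j=\sum_{i\in P:\ j\prec i}\ \prod_{j\prec k\preceq i}M(k),
\]
and (\ref{product}) follows.
\end{proof}

This is an averaged form of the standard hitting time formula for a Markov chain on a tree; compare Bertoncini (2010, Section 3.1). As a check, take the unit tree of Alpern's Section 3.3, in which $B$ is adjacent to $H$, to a leaf and to $A$, and $A$ has one further leaf. For $p=3/4$ the optimal trusts give $M(A)\simeq0.866$ and $M(B)\simeq0.737$. Then
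\begin{align*}
T(B,H)&=1+4M(B)+2M(A)M(B)\simeq5.23,\\
T(A,H)&=T(B,H)+1+2M(A)\simeq7.96,
\end{align*}
which are the values he obtains by enumerating the pointers.

Now take the line $0,1,2,\dots$ with a common trust $q\in(0,1)$. Nodes beyond home are never visited and can be dropped. With $z=M_2(q)$ and $L_j=\lambda_0+\dots+\lambda_{j-1}$, formula (\ref{product}) becomes
\[
T(j,j+1)=\lambda_j+2\sum_{i=1}^{j}\lambda_{j-i}z^i,\qquad
T(0,j)=L_j+2\sum_{i=1}^{j-1}L_{j-i}z^i,
\]
as in Alpern's Theorem 6. At the optimal trust, $z=2\sqrt{p(1-p)}$. If $p\ne1/2$ then $z<1$ and $L_j\le T(0,j)\le L_j(1+z)/(1-z)$, so the time is linear in the length. If $p=1/2$ then $z=1$, and unit arcs give $T(0,j)=j^2$.

\section{Conclusion}

The trust at a bridge node affects the expected travel time only through $M_n(q)$, the mean number of times a given wrong arc is tried before the correct one. Minimizing this one number solves the problem for stars, for bridges, and for the counting searcher on trees. The method does not extend to a node whose correct arc lies on a cycle, since a wrong turn there may lead home without returning. Nor does it give the best common trust on a tree with branch nodes of different degrees, although (\ref{product}) reduces that question to minimizing an explicit rational function.

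\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}

\item Alpern, S. (2021). The faulty GPS problem: Shortest time paths in networks with unreliable directions. arXiv:2111.09093.

\item Alpern, S. (2023). The faulty satnav (GPS) problem: Search for home in networks with unreliable directions. \emph{Theoretical Computer Science} 975, 114109.

\item Alpern, S. and Broom, M. (2026). Competitive search with a faulty satnav (GPS): When probability matching is rational. arXiv:2605.19440.

\item Bertoncini, O. (2010). Cut-off and escape behaviors for birth and death chains on trees. arXiv:1006.4324.

\item Boczkowski, L., Feige, U., Korman, A. and Rodeh, Y. (2021). Navigating in trees with permanently noisy advice. \emph{ACM Transactions on Algorithms} 17. See also arXiv:1611.01403, section on probabilistic following algorithms.

\item Press, W. H. (2009). Strong profiling is not mathematically optimal for discovering rare malfeasors. \emph{Proceedings of the National Academy of Sciences} 106, 1716--1719.

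\item Snider, J. (2010). Optimal random search for a single hidden target. arXiv:1007.3774.

\item Solomon, F. (1975). Random walks in a random environment. \emph{Annals of Probability} 3, 1--31.

\end{list}
\end{document}
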